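# Steady State Convergence of Locally Unstable Sign-Sign Algorithms with I.I.D. Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of $E\{\mathrm{sgn}(X)X^\top\}$ give a test for local stability of the mean differential equation (ODE) of the sign-sign adaptive filter. We ask whether this test predicts concentration of the stationary distributions at the optimum as the stepsize $\mu$ tends to zero. The regressors are i.i.d. vectors with finite mean and nonzero components. The disturbances are i.i.d. with median zero and a bounded continuous density, positive at zero.

With at most two weights, linear stability implies concentration. With three weights, linear instability excludes concentration, but stability does not imply it. With four or more weights, neither implication holds. We construct unstable algorithms with Gaussian disturbances whose stationary mean square error tends to zero like $1/\log(1/\mu)$, and show that no unstable algorithm attains a better order. The construction rests on an exact embedding: up to a time change, every odd polynomial flow in dimension $d-2$ occurs on a globally attracting subspace of a sign-sign ODE with $d$ weights. The codimension two is optimal.

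## 1. Introduction

The sign-sign algorithm adapts $d$ weights by the recursion

$$W_{k+1}=W_k-\mu\,\mathrm{sgn}(X_k)\,\mathrm{sgn}(X_k^\top W_k+U_k). \tag{1}$$

Here $W_k\in\mathbb R^d$ is the weight error, $X_k$ is the regressor, $U_k$ is a disturbance, and signs are taken componentwise. Bucklew, Kurtz and Sethares [1] showed that (1) follows an ODE whose linearization at zero is a negative multiple of $E\{\mathrm{sgn}(X)X^\top\}$. They describe convergence in terms of a stationary distribution about zero, and they interpret instability of the ODE as nonconvergence. Is that interpretation always correct? If not, how small can the error of an unstable algorithm be?

Call (1) *consistent* if it has stationary distributions for all small $\mu$ and these, however chosen, converge weakly to the point mass at zero as $\mu\to0$. For i.i.d. data satisfying C.1 and C.2 below, we obtain the following classification.

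| Weights | Linear stability implies consistency | Linear instability excludes consistency |
|---|---|---|
| $d\le2$ | yes | instability cannot occur |
| $d=3$ | no | yes |
| $d\ge4$ | no | **no** |

The main results are the last two entries of the right column, together with the optimal error rate $1/\log(1/\mu)$. The finite horizon limit theorems of [1] are unaffected. Our unstable algorithm keeps leaving a neighborhood of zero, but the fraction of time it spends away tends to zero with $\mu$.

Dasgupta, Johnson and Baksho proved global convergence of (1) for certain white inputs [2], and gave deterministic conditions for convergence and divergence [3]. Further examples of failure of sign updates appear in [4]. For general fixed stepsize algorithms, Benaïm [5] and Fort and Pagès [6] exclude mass at unstable equilibria under additional dynamical hypotheses, such as a gradient-like structure.

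Our mechanism of concentration is known for other systems. Small noise can concentrate at the saddle of a figure-eight attractor [7], including a lemniscate [8], and passage near a saddle takes logarithmic time [9], [10]. In those examples the vector field may be chosen freely. The field of (1) is strongly constrained, since all diagonal entries of its Jacobian are nonpositive everywhere.

We show that arbitrary odd polynomial dynamics nevertheless fit in codimension two. This embedding is in the spirit of Smale's theorem on competing species [11]. For three weights we show that the flow does not expand areas. Area contraction underlies the convergence theorems of Smith and of Li and Muldowney [12]. We turn it into a Lipschitz Lyapunov function, which gives a quantitative bound for the random recursion.

In practical terms, with four or more weights the eigenvalue test alone cannot settle steady state convergence in either direction.

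## 2. Principal Theorems

Two assumptions are in force throughout.

Assumption (C.1) The $X_k$ are i.i.d. copies of a vector $X$ with $E|X|<\infty$ whose components are almost surely nonzero.

Assumption (C.2) The $U_k$ are i.i.d. copies of a variable $U$ with median zero and a bounded continuous density $f$ satisfying $f(0)>0$. The two sequences and $W_0$ are mutually independent.

Put $\Phi(t)=E\{\mathrm{sgn}(t+U)\}$, so that $\Phi(0)=0$ and $\Phi'(t)=2f(-t)$. The ODE is $\dot w=h(w)$, where

$$h(w)=-E\{\mathrm{sgn}(X)\Phi(X^\top w)\},\qquad A(w):=-Dh(w)=E\{\mathrm{sgn}(X)X^\top\Phi'(X^\top w)\}.$$

Both $h$ and $A$ are bounded and continuous. We write $\phi_t$ for the flow. A zero $w_*$ of $h$ is *stable* if all eigenvalues of $A(w_*)$ have positive real part, and *unstable* if some eigenvalue has negative real part.

Since $|A_{ij}|\le A_{jj}$,

$$\kappa(w):=\mathrm{tr}A(w)-\max_i\sum_j|A_{ij}(w)|\ \ge\ 0 .$$

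Every eigenvalue of $A(w)$ has modulus at most $\mathrm{tr}A(w)-\kappa(w)$. Hence any $d-1$ of the eigenvalues satisfy

$$\mathrm{Re}(\lambda_1+\dots+\lambda_{d-1})\ge\kappa(w). \tag{2}$$

Below, $\mu$ is sufficiently small, $\nu$ is any stationary distribution of (1), and $\nu(g)=\int g\,d\nu$. The positive constants $c,C$ may change from line to line but never depend on $\mu$ or $\nu$. We write $\langle v\rangle=(1+|v|^2)^{1/2}$.

**Theorem 2.1** *Let $w_*$ be an unstable zero of $h$. For each sufficiently small $r>0$ there is a $C$ such that*

$$\nu\{|w-w_*|\le r\}\le C\log(1/\mu)\;\nu\{r/2<|w-w_*|\le r\}. \tag{3}$$

*In particular, if the origin is unstable, then $\nu(|w|^2)\ge c/\log(1/\mu)$.*

**Theorem 2.2** *(a) If $d\le2$, the origin is not unstable. If it is stable, the algorithm is consistent.*

*(b) If $d=3$ and the origin is unstable, then for some $r>0$,*

$$\nu\{|w|\le r\}\le C\sqrt\mu\,\log(1/\mu).$$

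For $d\ge3$, let $\Pi$ be the plane spanned by $(1,\dots,1)$ and $(1,2,\dots,d)$, and let $S=\Pi^\perp$. Write $w=s+y$ with $s\in S$ and $y\in\Pi$.

**Theorem 2.3** *Let $d\ge3$ and let $U$ be standard normal. Let $P:S\to S$ be a polynomial map of degree $n$ with $P(-s)=-P(s)$, and put $F(s)=P(s)/\langle s\rangle^n$. There are an $\varepsilon>0$ and a law for $X$ satisfying C.1 such that*

$$h(s)=\varepsilon F(s)\quad(s\in S),\qquad y\cdot h(w)\le-c\,|y|^2/\langle y\rangle\quad(w\in\mathbb R^d). \tag{4}$$

*All moments of $X$ are finite, and the values of $\mathrm{sgn}(X)$ having positive probability span $\mathbb R^d$.*

No hyperplane can replace $S$. Indeed, the choice $P(s)=s$ would then give $A(0)$ at least $d-1$ negative eigenvalues, contradicting (2).

**Theorem 2.4** *Let $U$ be standard normal. Each of the following occurs for some regressor law that satisfies C.1 and has all moments finite.*

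*(a) For every $d\ge4$: the origin is unstable, stationary distributions exist for all small $\mu$, and all of them satisfy*

$$\frac{c}{\log(1/\mu)}\le\nu(|w|^2)\le\frac{C}{\log(1/\mu)}. \tag{5}$$

*From every initial point, $N^{-1}\sum_{k<N}|W_k|^2$ converges almost surely to a limit obeying the same bounds.*

*(b) For every $d\ge3$: the origin is stable, but for each small $\mu$ and every initial point, $|W_k|\to\infty$ almost surely.*

These examples satisfy assumption E1 of [1]. Theorems 2.1–2.3 are proved in the Appendix, and Theorem 2.4 is derived from them next.

## 3. Examples

### 3.1 A Common Drift Inequality

Both examples use the law supplied by Theorem 2.3. Let $\Lambda\subset\mathbb Z^d$ be the full rank lattice generated by the values of $\mathrm{sgn}(X)$. Since $U$ is Gaussian, both signs of the error always have positive probability. The chain is therefore irreducible on each set $w+\mu\Lambda$.

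Suppose that, for one choice of sign, $\pm\,s\cdot F(s)\le-c\langle s\rangle$ for all large $|s|$. With the same sign, put

$$V_\pm(w)=K\langle y\rangle\pm\langle s\rangle,\qquad \theta=|y|/\langle y\rangle .$$

Because $h$ is bounded and Lipschitz,

$$|h(w)-\varepsilon F(s)|\le C\theta. \tag{6}$$

Together with (4), this gives

$$\nabla V_\pm\cdot h\le-cK\theta^2+C\theta\pm\varepsilon\,s\cdot F(s)/\langle s\rangle .$$

The first two terms sum to at most $C/K$ everywhere, and to at most $C-cK/2$ when $|y|\ge1$. The last term is bounded, and is below a negative constant for large $|s|$. Fixing $K$ large, we get $\nabla V_\pm\cdot h\le-c$ outside a ball $B$. The first and second derivatives of $V_\pm$ are bounded, so Taylor's formula yields

$$E\{e^{V_\pm(W_1)}\mid W_0=w\}\le(1-c\mu)e^{V_\pm(w)}+C\mu\,1_B(w). \tag{7}$$

### 3.2 An Unstable Algorithm That Converges

Let $d\ge4$. Identify $S$ isometrically with $\mathbb C\times\mathbb R^{d-4}$, write $s=(z,u)$, and take

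$$P(z,u)=\Big((z^2-1)(2z-z\bar z^2+3i\bar z),\ -\langle s\rangle^4u\Big). \tag{8}$$

This is an odd real polynomial map of degree five.

*The ODE.* Put $\zeta=z^2-1$ and $R=|\zeta|^2$. Along $\dot s=P(s)$,

$$\dot\zeta=2\zeta\,(2z^2-|z|^4+3i|z|^2).$$

The factor in parentheses has real part $1-R$ and imaginary part at least $|z|^2$. Thus

$$\dot R=4R(1-R),\qquad \frac{d}{dt}\arg\zeta\ge2|z|^2\quad(\zeta\ne0). \tag{9}$$

At $z=0$ the linearization is $\dot z=-2z-3i\bar z$, with eigenvalues $1$ and $-5$. At $z=\pm1$ the eigenvalues are $2+6i$ and $2-6i$. By (4), the origin and the two points $w_\pm$ given by $z=\pm1$, $u=0$, $y=0$ are unstable zeros of $h$.

The lemniscate $\Gamma=\{R=1,\ u=0,\ y=0\}$ is compact and invariant. A nonzero trajectory on $\Gamma$ never reaches $\zeta=-1$, so its total change in $\arg\zeta$ is at most $2\pi$. The time change $\varepsilon\langle s\rangle^{-5}$ is bounded below on $\Gamma$. Hence (9) gives

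$$\sup_{w\in\Gamma}\int_0^\infty|\phi_t(w)|^2\,dt\le C. \tag{10}$$

*Stationary distributions.* We have

$$s\cdot P(s)=-|z|^6-\langle s\rangle^4|u|^2+O(\langle s\rangle^4),$$

so (7) holds for $V_+$. By Foster's criterion, the chain is positive recurrent on each set $w+\mu\Lambda$.

Iterating (7) gives $\limsup_kE\{e^{V_+(W_k)}\mid W_0=w\}\le C$ for every $w$. Apply stationarity and dominated convergence to $\min(e^{V_+},M)$, and let $M\to\infty$. This gives $\nu(e^{V_+})\le C$, so each moment of $\nu$ is bounded uniformly in $\mu$. Stationarity and Taylor's formula now show that, for each polynomial $G$,

$$|\nu(\nabla G\cdot h)|\le C\mu. \tag{11}$$

*Concentration near $\Gamma$.* Take $G=|y|^2$ in (11). By (4), $\nu(|y|^2/\langle y\rangle)\le C\mu$. The Cauchy–Schwarz inequality then gives $\nu(|y|\langle w\rangle^m)\le C\sqrt\mu$ for each fixed $m$. By (6), we may therefore replace $h$ by $\varepsilon F$ in (11), at a cost of $C\sqrt\mu$.

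For $G=|u|^2+(R-1)^2$, equations (8) and (9) give

$$\nabla G\cdot F=-2|u|^2/\langle s\rangle-8R(R-1)^2/\langle s\rangle^5 .$$

Consequently the polynomial

$$\Psi=|y|^2+|u|^2+R(R-1)^2$$

satisfies $\nu(\Psi/\langle w\rangle^5)\le C\sqrt\mu$. By Cauchy–Schwarz again, $\nu(\Psi)\le C\mu^{1/4}$.

The zero set of $\Psi$ is $\Gamma\cup\{w_+,w_-\}$. For small fixed $r$, $\Psi$ is bounded below on the shells $r/2<|w-w_\pm|\le r$. Theorem 2.1 gives

$$\nu\{|w-w_\pm|\le r\}\le C\mu^{1/4}\log(1/\mu). \tag{12}$$

To compare $\Psi$ with distance, let $\zeta'$ be a nearest point of the unit circle to $\zeta$. Let $z'$ be a nearest square root of $1+\zeta'$ to $z$. Then

$$|z-z'|^2\le|z^2-z'^2|=\big||\zeta|-1\big|\le|R-1|,$$

and so $\mathrm{dist}(w,\Gamma)^2\le|y|^2+|u|^2+|R-1|$.

Outside the two balls in (12), this is at most $C(\Psi+\Psi^{1/2})$. That is immediate if $R\ge r^2/4$. If $R<r^2/4$, then $z$ is within $r/2$ of $1$ or $-1$, which forces $\Psi\ge3r^2/4$, while $|R-1|\le1$. Combining these bounds with (12),

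$$\nu\big(\mathrm{dist}(w,\Gamma)^2\big)\le C\mu^{1/8}. \tag{13}$$

*Concentration at zero.* Let $W_0$ have law $\nu$, and put $e_k=W_k-\phi_{k\mu}(W_0)$. The increment of $W_k$ is $\mu h(W_k)$ plus a martingale difference of size $O(\mu)$. Hence $E|e_{k+1}|^2\le(1+C\mu)E|e_k|^2+C\mu^2$, and so

$$E|W_{[t/\mu]}-\phi_t(W_0)|^2\le C\mu e^{Ct}.$$

Let $W'$ be a measurably chosen nearest point of $\Gamma$ to $W_0$. The map $\phi_t$ has Lipschitz constant at most $e^{Ct}$. Thus (13) implies, for every $t\ge0$,

$$\nu(|w|^2)=E|W_{[t/\mu]}|^2\le2E|\phi_t(W')|^2+Ce^{Ct}\mu^{1/8}.$$

Averaging over $0\le t\le T$ and using (10),

$$\nu(|w|^2)\le C/T+Ce^{CT}\mu^{1/8}.$$

Taking $T$ to be a small multiple of $\log(1/\mu)$ proves the upper bound in (5). The lower bound is Theorem 2.1. The statement about time averages follows from the ergodic theorem for irreducible positive recurrent chains. This proves Theorem 2.4(a). ∎

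### 3.3 A Stable Algorithm That Diverges

Let $d\ge3$ and $P(s)=(|s|^2-1)s$. The matrix $A(0)$ is block triangular for $S\oplus\Pi$. Its $S$ block is $\varepsilon I$, and its $\Pi$ block has positive definite symmetric part by (4). So the origin is stable.

Here (7) holds for $V_-$, so $e^{V_-(W_k)}$ is a positive supermartingale until the chain enters $B$. On $B$, the function $e^{V_-}$ is bounded away from zero. It takes arbitrarily small values on each set $w+\mu\Lambda$, because that set contains points with bounded $y$ and arbitrarily large $s$. From such a point, the chain avoids $B$ forever with positive probability.

For small $\mu$, the ball $B$ meets every set $w+\mu\Lambda$. By irreducibility the chain is transient, so it visits each bounded set finitely often. This proves Theorem 2.4(b). ∎

## 4. Conclusion

Under C.1 and C.2, local instability of the sign-sign ODE rules out steady state convergence for up to three weights, and for no larger number. In every dimension it forces a stationary mean square error of at least order $1/\log(1/\mu)$. This order is attained from four weights on.

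The regressor law in Section 3.2 is specially tuned, and we do not claim that its behavior is generic. Whether the same behavior is possible when the regressor is a tapped delay line of one scalar signal is not settled here.

## Appendix: Proofs of Theorems 2.1–2.3

### A.1 Proof of Theorem 2.1

We first prove an exit time bound of the kind known for diffusions [9]. Comparing two runs is a familiar device near saddles [13]. Here it removes any need for hyperbolicity or for second derivatives of $h$.

Let $J=Dh(w_*)$, and choose $\lambda>0$ below all positive real parts of its eigenvalues. Split $\mathbb R^d=E_+\oplus E_-$ into the spectral subspaces with real parts above and below $\lambda$. Lyapunov's matrix equation supplies positive definite quadratic forms $Q_\pm$ on $E_\pm$ such that

$$\pm\nabla Q_\pm(v)\cdot(J-\lambda I)v>0\qquad(0\ne v\in E_\pm).$$

Extend these forms to $\mathbb R^d$ through the spectral projections.

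We have $EQ_+(\mathrm{sgn}X)>0$. Otherwise $\mathrm{sgn}X\in E_-$ almost surely, so the range of $J$ lies in $E_-$, contradicting $JE_+=E_+\neq\{0\}$. Choose $\eta>0$ so small that $Q=Q_+-\eta Q_-$ has $q:=EQ(\mathrm{sgn}X)>0$.

Let $D$ be the closed ball of radius $r$ about $w_*$. If $r$ is small, continuity of $Dh$ gives

$$\nabla Q(v)\cdot(h(w)-h(w'))\ge2\lambda Q(v)+c|v|^2\qquad(w,w'\in D,\ v=w-w').$$

Run two independent copies $W,W'$ from the same point of $D$, with increments $\mu\Delta,\mu\Delta'$. While both are in $D$, the conditional mean of $Q(\Delta-\Delta')$ is $2q+O(r^2)\ge q$.

Put $v_k=W_k-W_k'$, $Z_k=Q(v_k)/\mu$ and $z_0=q/(4\lambda)$. Let $\tau$ be the first time that either copy leaves $D$ or $Z_k<-z_0$. The increment of $Z$ is

$$\delta Z=\nabla Q(v_k)\cdot(\Delta-\Delta')+\mu Q(\Delta-\Delta').$$

Write $E_k$ for conditional expectation given the past. For $k<\tau$,

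$$E_k\,\delta Z\ge2\lambda\mu Z_k+c|v_k|^2+\mu q\ge c(|v_k|^2+\mu),\qquad (\delta Z)^2\le C(|v_k|^2+\mu).$$

Suppose $G'>0$ and $|G''|\le aG'$, where $a\in(0,1)$ is a sufficiently small constant. As $\delta Z$ is bounded, $G'$ changes by at most a factor of two in one step. Hence, for $k<\tau$,

$$E_kG(Z_{k+1})-G(Z_k)\ge G'(Z_k)\,E_k\{\delta Z-a(\delta Z)^2\}\ge c\mu\,G'(Z_k)(1+|Z_k|). \tag{14}$$

First take $G(x)=\mathrm{arsinh}(ax)$. The right side of (14) is at least $c\mu$, and $|Z_k|\le C/\mu$ for $k\le\tau$. Optional stopping gives $E\tau\le C\mu^{-1}\log(1/\mu)$.

Next take $G(x)=-e^{-ax}$. Since $Z_0=0$, optional stopping gives $\Pr(Z_\tau<-z_0)\le e^{-az_0}$. Write this bound as $1-4p$, where $p>0$.

By Markov's inequality, $\Pr(\tau>N)\le2p$ for some $N\le C\mu^{-1}\log(1/\mu)$. So with probability at least $2p$, one of the copies leaves $D$ by time $N$. By symmetry, a single copy does so with probability at least $p$, from any starting point in $D$.

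Steps have length $\mu\sqrt d$. A path that starts within $r/2$ of $w_*$ and leaves $D$ must therefore first spend at least $c/\mu$ steps in the shell $r/2<|w-w_*|\le r$. For the stationary chain, this gives

$$N\,\nu\{r/2<|w-w_*|\le r\}\ge\frac{cp}{\mu}\,\nu\{|w-w_*|\le r/2\},$$

which proves (3). For $w_*=0$, (3) implies $\nu\{|w|>r/2\}\ge c/\log(1/\mu)$, and the mean square bound follows. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.1** *Let $V$ be Lipschitz, let $\psi$ be bounded and Lipschitz, and suppose $\nabla V\cdot h\le-\psi$ almost everywhere. Then $\nu(\psi)\le C\sqrt\mu$.*

*Proof.* Let $\tilde V$ be a mollification of $V$ at scale $\sqrt\mu$. Then $\nabla\tilde V\cdot h\le-\psi+C\sqrt\mu$ and $|D^2\tilde V|\le C/\sqrt\mu$. Hence

$$E\{\tilde V(W_1)-\tilde V(W_0)\mid W_0=w\}\le\mu\big(-\psi(w)+C\sqrt\mu\big). \tag{15}$$

Under stationarity, the bounded variable $\tilde V(W_1)-\tilde V(W_0)$ has mean zero, as one sees by truncating $\tilde V$ and using dominated convergence. Now integrate (15). ∎

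*Part (a).* Instability is excluded by (2) when $d=2$, and by $A(0)>0$ when $d=1$.

Suppose the origin is stable. Let $w$ have nonzero components, and put $\sigma=\mathrm{sgn}(w)$. Since $d\le2$, we have $\sigma\cdot\mathrm{sgn}X=0$ unless $\mathrm{sgn}X=\pm\sigma$. The latter event has positive probability, since otherwise $A(0)$ would be singular. On that event, $X^\top w$ has the sign of $\sigma\cdot\mathrm{sgn}X$, and $|X^\top w|\ge|w|\min_j|X_j|$. As $|\Phi(t)|\ge c\min(|t|,1)$, we get

$$\sigma\cdot h(w)\le-c\min(|w|,1).$$

Apply Lemma A.1 with $V(w)=\|w\|_1$. The drift in (15) is at most $-c\mu$ outside the unit ball, so Foster's criterion on $\mu\mathbb Z^d$ provides a stationary distribution. Every stationary distribution satisfies $\nu(\min(|w|,1))\le C\sqrt\mu$, which proves consistency.

*Part (b).* We claim that $\kappa(0)>0$. Otherwise, for some $i$, we have $|E\{\mathrm{sgn}(X_i)X_j\}|=E|X_j|$ for all $j$. By C.1, $\mathrm{sgn}X$ is then almost surely a fixed vector up to sign. So $A(0)$ has rank one and positive trace, contradicting instability.

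By (2), the two eigenvalues other than the unstable one have positive real part. Thus $A(0)$ is invertible, and the origin is an isolated zero of $h$.

Choose a smooth compactly supported $\chi\ge0$ that equals one near zero and has support in $\{\kappa>0\}$. Put

$$g=\chi h,\qquad\psi=g\cdot h=\chi|h|^2 .$$

Then $|\mathrm{curl}\,g|\le C\kappa$ everywhere. We construct a Lipschitz $V$ with $\nabla V\cdot h=-\psi$ almost everywhere.

Write $M_t=D\phi_t(w)$. For any vectors $v,v'$, the area vector $n_t=M_tv\times M_tv'$ solves

$$\dot n_t=A^\top n_t-(\mathrm{tr}A)\,n_t,$$

with $A$ evaluated at $\phi_t(w)$. Hence $\frac d{dt}\|n_t\|_1\le-\kappa(\phi_tw)\|n_t\|_1$ for almost every $t$. Integrating,

$$\int_0^\infty\big|\mathrm{curl}\,g(\phi_tw)\cdot(M_tv\times M_tv')\big|\,dt\le C\int_0^\infty\kappa(\phi_tw)\|n_t\|_1\,dt\le C|v||v'|. \tag{16}$$

Define the continuous vector field

$$b_T(w)=\nabla_w\int_0^T\psi(\phi_tw)\,dt-M_T^\top g(\phi_Tw).$$

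The product rule and the identity $h(\phi_tw)=M_th(w)$ give

$$\nabla\psi(\phi_tw)\cdot M_tv-\frac d{dt}\big[g(\phi_tw)\cdot M_tv\big]=\mathrm{curl}\,g(\phi_tw)\cdot\big(M_tv\times M_th(w)\big).$$

Therefore

$$b_T(w)\cdot v=-g(w)\cdot v+\int_0^T\mathrm{curl}\,g(\phi_tw)\cdot\big(M_tv\times M_th(w)\big)\,dt .$$

By (16), the fields $b_T$ are uniformly bounded and converge at every point to a field $b$. Taking $v=h(w)$ shows that $b\cdot h=-\psi$.

Now consider a triangle $\mathcal T$, and let $e,e'$ be an oriented orthonormal basis of its plane. The gradient term in $b_T$ has zero circulation. Stokes' theorem, which holds for $C^1$ maps by approximation, gives

$$\oint_{\partial\mathcal T}b_T\cdot dw=-\int_{\mathcal T}\mathrm{curl}\,g(\phi_Tw)\cdot(M_Te\times M_Te')\,d\,\mathrm{area}(w).$$

The left side converges as $T\to\infty$, by dominated convergence. The right side is integrable over $T\in[0,\infty)$, by (16). The limit must therefore be zero.

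So $b$ has zero circulation around every triangle. Its integral along the segment from $0$ to $w$ defines a Lipschitz function $V(w)$ with $\nabla V=b$ almost everywhere.

Lemma A.1 gives $\nu(\chi|h|^2)\le C\sqrt\mu$. For small $r$, the function $\chi|h|^2$ is bounded below on the shell $r/2<|w|\le r$. That shell therefore has mass at most $C\sqrt\mu$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 2.3

*An exact representation.* Let $\varphi$ be the standard normal density on $S$. Adding independent normal variables shows that, for $m,s\in S$,

$$\int_S\Phi(a\cdot s)\,\varphi(a-m)\,da=\Phi(m\cdot\xi),\qquad\xi=s/\langle s\rangle .$$

Differentiate at $m=0$, using a multi-index $\beta$ of odd order $k$. With $H_\beta$ the corresponding Hermite polynomial,

$$\int_S\Phi(a\cdot s)H_\beta(a)\varphi(a)\,da=\Phi^{(k)}(0)\,\xi^\beta .$$

Here $\Phi^{(k)}(0)\ne0$, since $\Phi'$ is twice the standard normal density. Moreover,

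$$s^\beta/\langle s\rangle^n=\xi^\beta(1-|\xi|^2)^{(n-k)/2}$$

is an odd polynomial in $\xi$ whenever $k\le n$ are both odd. Thus every linear functional of $F(s)$ can be written as

$$-\int_S\Phi(a\cdot s)\,p(a)\varphi(a)\,da=-2\int_S\Phi(a\cdot s)\,p^+(a)\varphi(a)\,da \tag{17}$$

for an odd polynomial $p$, where $p^+=\max(p,0)$. The equality holds because $p$ and $\Phi$ are odd.

*Prescribing the signs.* For $1\le i\le d$, let $v^i\in\Pi$ have components $v^i_j=j-i+\frac12$, and put $\sigma^i=\mathrm{sgn}(v^i)$. These sign vectors form a basis, because $\sigma^i-\sigma^{i+1}=2e_i$ for $i<d$ and $\sigma^1+\sigma^d=2e_d$.

Expand $F=\sum_iF_i\sigma^i$, and let $p_i$ represent $F_i$ as in (17). For $a\in S$, set

$$x^i(a)=a+(1+2|a|)\,v^i .$$

Since $|v^i_j|\ge\frac12$, the components of $x^i(a)$ are nonzero and $\mathrm{sgn}\,x^i(a)=\sigma^i$. Since $v^i\perp S$, we have $x^i(a)\cdot s=a\cdot s$ for $s\in S$.

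Let $\rho$ be the sum over $i$ of the images of $2p_i^+(a)\varphi(a)\,da$ under $x^i$. This is a finite positive measure with all moments finite. By (17), the bounded Lipschitz field

$$h_1(w)=-\int\mathrm{sgn}(x)\,\Phi(x\cdot w)\,\rho(dx)$$

equals $F$ on $S$. As $F$ takes values in $S$,

$$y\cdot h_1(w)=y\cdot(h_1(w)-h_1(s))\le C|y|^2/\langle y\rangle .$$

*Making $S$ attracting.* Let $Y$ be a standard normal vector in $\Pi$, and let $h_0$ be the mean field for the regressor $Y$. Then $h_0=0$ on $S$. The component variances $\tau_j^2=EY_j^2$ lie in $(0,1]$, and $E\{Y_j(Y\cdot w)\}=y_j$. The arcsine formula for signs of jointly normal variables gives

$$y\cdot h_0(w)=-\frac2\pi\sum_jy_j\arcsin\frac{y_j}{\tau_j\langle y\rangle}\le-\frac2\pi\,\frac{|y|^2}{\langle y\rangle}.$$

Give $X$ the law

$$\varepsilon\rho+\big(1-\varepsilon\rho(\mathbb R^d)\big)\,\mathrm{Law}(Y).$$

Its mean field is the same combination of $h_1$ and $h_0$, so (4) holds for small $\varepsilon>0$. Finally, $\mathrm{sgn}(Y)$ equals each $\sigma^i$ with positive probability, so the sign vectors span $\mathbb R^d$. ∎
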